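\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Vh}{\hat{\mathbb{V}}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\one}{\mathbf{1}}

\title{Revisiting the Predictive Variance of Deep Ensembles\\ through Two Exact Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The members of a deep ensemble start from different functions and, at finite width, learn with different tangent kernels. Kobayashi, Vilimelis Aceituno and von Oswald (2022) showed that non-linear training does not overwhelm the second source of noise. If the kernel drifts by $\mathcal{O}(1/h)$ at width $h$, a network stays within $\mathcal{O}(1/h)$ of its linearization. With one hidden layer, the resulting change in ensemble variance is at most of the order of the variance due to kernel noise. We give a short proof of this theorem. One identity expresses the linearization error at a test point as a single integral, so the two training trajectories never need to be compared. A second identity reduces the kernel noise to a sum over neurons, so no delta method is needed. The proof does not assume that the initial kernel and function are independent, and it covers the inputs at which the kernel noise degenerates.
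\end{abstract}

\section{Introduction}

A common way to judge whether a prediction can be trusted is to train several networks and measure how much they disagree \cite{laksh}. For wide networks this disagreement can be computed, because training is then close to regression with the neural tangent kernel (NTK) \cite{jacot,lee,arora,chizat}. At infinite width the kernel is deterministic, and all disagreement comes from the random initial function. At width $h$ the kernel is random too, which adds a variance of order $1/h$.

So small a correction could be hidden by the error made in linearizing the network. The main theorem of Kobayashi, Vilimelis Aceituno and von Oswald \cite[Proposition 2.3]{kvo} says that this error is of no larger order. It assumes that the kernel moves by $\mathcal{O}(1/h)$ during training. This rate is observed in experiments \cite{lee,kvo}, and Huang and Yau \cite{huangyau} proved a version of it, with logarithmic and time-dependent factors, for smoother activations. The proof in \cite{kvo} combines a Gr\"onwall estimate imported from Lee et al.\ \cite{lee} with a limit theorem obtained by the delta method \cite[Proposition 2.1]{kvo}.

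This paper reproves the main theorem together with the limit theorem on which it rests. There are three contributions.
\begin{itemize}
\item We obtain the linearization bound, at any depth and uniformly in time, by differentiating one function: the prediction of a model that switches from non-linear to linear training at time $s$.
\item We obtain the limit law of the kernel noise from the error formula of least squares and one application of the central limit theorem. A sign symmetry replaces the independence assumption of \cite{kvo}, so the argument applies to the standard network.
\item We treat every test input. Either the limit law has no atoms, or linear and non-linear training end at exactly the same prediction.
\end{itemize}
The complete proofs are Appendices \ref{app:main} and \ref{app:clt}. They use no result of \cite{kvo} and no earlier result on training dynamics.

\section{Wide ensembles and their tangent kernels}

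We work in the model of \cite{kvo}. The network $f(x^0,\theta)=z^L$ is given by
\begin{equation*}
z^{l+1}=\frac{\sigma_w}{\sqrt{h_l}}W^{l+1}x^l+b^{l+1},\qquad x^{l+1}=\phi(z^{l+1}),
\end{equation*}
with hidden widths $h_1=\dots=h_{L-1}=h$. The entries of the initial parameter $\theta_0$ are independent standard Gaussians. As in \cite{kvo} we write the output as a scalar (see Appendix \ref{app:remarks} for vectors). The training set $(\X,\Y)$ of size $N$ and the test input $x$ are fixed, and $h\to\infty$.

Norms are Euclidean or operator norms unless marked otherwise. We write $U_h=\Op(V_h)$ if for every $\delta>0$ there are $C,H$ such that $\mathbb{P}[\|U_h\|\le CV_h]\ge1-\delta$ for all $h>H$. A quantity that is undefined on an event of vanishing probability is set to zero there.

Let $\theta_t$ follow gradient flow on $\mathcal{L}(\theta)=\frac12\|\Y-f(\X,\theta)\|^2$, with the learning rate absorbed into $t$.\footnote{If $\phi'$ is Lipschitz, the flow exists for all time: the vector field is locally Lipschitz, and $\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta_s\|^2ds\le t\,\mathcal{L}(\theta_0)$.} Put $f_t=f(\cdot,\theta_t)$. With the NTK $\Theta_\theta(x',x'')=\langle\nabla_\theta f(x',\theta),\nabla_\theta f(x'',\theta)\rangle$, abbreviate
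\begin{equation*}
A_t=\Theta_{\theta_t}(\X,\X),\qquad k_t=\Theta_{\theta_t}(x,\X),\qquad r_t=\Y-f_t(\X),\qquad Q=k_0A_0^{-1},
\end{equation*}
where $k_t$ and $Q$ are row vectors. The chain rule gives
\begin{equation}\label{eq:flow}
\dot f_t(x)=k_tr_t,\qquad \dot r_t=-A_tr_t .
\end{equation}
The linearized model solves these equations with the kernel frozen at $(k_0,A_0)$, so
\begin{equation}\label{eq:lin}
f^{\lin}_t(x)=f_0(x)+Q\,(I-e^{-tA_0})\,r_0 .
\end{equation}
The subscript $t=\infty$ denotes the end of training.

We need two standard facts about initialization, both valid when $\phi'$ is bounded and Lipschitz. First, on every finite set of inputs, $\Theta_{\theta_0}$ converges in probability to a deterministic kernel $\Theta^*$ (\cite{jacot}, and \cite{yang} for widths that grow together). Second, $f_0=\Op(1)$ at every input. The latter follows by induction from $\E[(z_1^{l+1})^2]=1+\sigma_w^2\,\E[\phi(z_1^l)^2]$ and the linear growth of $\phi$.

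\subsection{Kernel noise in \textit{linearly trained} ensembles}

Let $\bar A=\E[A_0]$ and $\bar Q=\E[k_0]\bar A^{-1}$. By \eqref{eq:lin},
\begin{equation*}
f^{\lin}_\infty(x)=f_0(x)+\bar Qr_0+S,\qquad S=(Q-\bar Q)\,r_0 ,
\end{equation*}
and $S$ carries all the randomness of the kernel. Define the row vector
\begin{equation*}
D(\theta)=\Theta_\theta(x,\X)-\bar Q\,\Theta_\theta(\X,\X).
\end{equation*}
Since $D(\theta_0)=(Q-\bar Q)A_0$, we have the exact identity
\begin{equation}\label{eq:ls}
S=D(\theta_0)\,A_0^{-1}r_0 .
\end{equation}
The factor $D(\theta_0)$ is centered and linear in the kernel. The fluctuations of $A_0^{-1}$ therefore play no role at leading order.

The two kernel-noise variances of \cite{kvo} are
\begin{equation*}
\V^c=\V\big[D(\theta_0)\bar A^{-1}\Y\big],\qquad \V^i=\V\big[D(\theta_0)\bar A^{-1}f_0(\X)\big].
\end{equation*}
Expanding each as the variance of a difference gives the three-term formulas stated there.

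\begin{proposition}[cf.\ {\cite[Proposition 2.1]{kvo}}]\label{prop:clt}
Let $L=2$, let $\phi$ be locally Lipschitz with $\phi'$ of at most polynomial growth, and let $\bar A$ be invertible.
\begin{enumerate}
\item[(a)] $\sqrt h\,S$ converges in distribution to $Z=G^TR$, where $G\sim\mathcal N(0,\Sigma)$ and $R\sim\mathcal N(\Y,K)$ are independent. Here $\Sigma=h\operatorname{Cov}[\bar A^{-1}D(\theta_0)^T]$ and $K=\operatorname{Cov}[f_0(\X)]$, and neither depends on $h$.
\item[(b)] If $\phi$ is $C^1$, then either $Z$ has no atoms, or $D(\theta)=0$ for every width and every $\theta$.
\item[(c)] $\V[Z]=\lim_{h\to\infty}(h\V^c+h\V^i)$.
\end{enumerate}
\end{proposition}

The growth condition only ensures finite moments, and it allows ReLU. The limit $Z=\frac14\|G+R\|^2-\frac14\|G-R\|^2$ is the combination of two chi-square variables described in \cite{kvo}, with chi-square understood in the generalized (weighted, non-central) sense. The proof is in Appendix \ref{app:clt}.

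\subsection{Kernel noise in \textit{standard} ensembles after training}

Fix an ensemble size $M\ge2$, and let $\Vh$ be the sample variance over $M$ independent initializations. The main theorem is the following.

\begin{proposition}[{\cite[Proposition 2.3]{kvo}}]\label{prop:main}
Let $\phi'$ be bounded and Lipschitz, let $\Theta^*(\X,\X)$ be invertible, and assume that
\begin{equation}\label{eq:drift}
\varepsilon_h:=\sup_{t\ge0}\,\max\big(\|A_t-A_0\|_F,\ \|k_t-k_0\|\big)=\Op(1/h).
\end{equation}
Then, at any depth,
\begin{equation}\label{eq:path}
\sup_{t\ge0}\,|f_t(x)-f^{\lin}_t(x)|=\Op(1/h).
\end{equation}
If $L=2$, then also
\begin{equation}\label{eq:var}
\big|\Vh[f_\infty(x)]-\Vh[f^{\lin}_\infty(x)]\big|=\Op\big(\Vh[S]\big).
\end{equation}
\end{proposition}

Condition \eqref{eq:drift} spells out the hypothesis $\sup_t\|\Theta_{\theta_0}-\Theta_{\theta_t}\|_F=\mathcal O(1/h)$ of \cite{kvo}. Appendix A.1.1 of that paper reads it in probability and applies it both to the matrix $A_t$ and to the row $k_t$, as we do.

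The idea of the proof is to train the true network until time $s$, and then to continue until time $t$ with the initial kernel. By the computation that gave \eqref{eq:lin}, this model predicts
\begin{equation}\label{eq:switch}
F(s)=f_s(x)+QP_sr_s,\qquad P_s=I-e^{-(t-s)A_0},
\end{equation}
where $P_s=I$ if $t=\infty$. The function $F$ runs from $F(0)=f_t^{\lin}(x)$ to $F(t)=f_t(x)$, and its derivative is proportional to the drift of the kernel. Appendix \ref{app:main} gives the details.

\section{What makes the argument shorter?}

\paragraph{The linearization error.}
The established route has two stages. One first bounds the difference between the two training residuals, and then inserts that bound into a second integration for the test point. This is the route of \cite[Theorem H.1]{lee} and \cite[Lemma F.1]{arora}. It is also that of \cite{kvo}, where the first stage is quoted from \cite{lee}. The first stage can instead be done with the stability lemma of Chizat, Oyallon and Bach \cite[Lemma B.2]{chizat}, or with the Duhamel formula for the residual of Bowman and Mont\'ufar \cite{bowman}, but the second stage then remains. Calvo-Ordo\~nez et al.\ \cite{calvo} simplify the comparison by working in parameter space. Their rate, $h^{-1/2}$ up to logarithms, is not enough for \eqref{eq:var}.

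Differentiating \eqref{eq:switch} replaces both stages. The difference of the residuals never appears, and the only fact needed about the trajectory is that the loss decays. The closest earlier statement is the formula of \cite{bowman}, to which our identity reduces when $x$ is a training input. Differentiating in a switching time is the classical proof of the variation-of-constants formula. Fort et al.\ \cite{fort} used such a switch in experiments, continuing with the current kernel instead of the initial one.

\paragraph{The limit law.}
In \cite{kvo} the limit is found by proving a variant of the delta method, differentiating $(W,v)\mapsto v^TW^{-1}$, and reassembling four blocks of vectorized covariances. Identity \eqref{eq:ls} removes all three steps. It is the familiar sampling-error formula of least squares (see e.g.\ \cite{white}): $Q$ is the coefficient in the regression of $\nabla_\theta f(x,\theta_0)$ on $\nabla_\theta f(\X,\theta_0)$, and the neurons act as samples.

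\paragraph{Two side conditions.}
The limit theorem in \cite{kvo} is proved for independent $\Theta_{\theta_0}$ and $f_0$, whereas a standard network builds both from the same weights. We use instead that the kernel is even and the function is odd in the readout weights. Cancellations due to centered readout weights are a common tool for wide networks \cite{yang,huangyau}. The last step in \cite{kvo} also takes $Z$ to be non-degenerate. This fails at training inputs, and it can fail elsewhere, for example at their affine combinations when $\phi$ is linear. Proposition \ref{prop:clt}(b) handles all such points.

\section{Conclusion}

The survival of kernel noise under non-linear training follows from two identities and the classical central limit theorem. The derivative of \eqref{eq:switch} shows that the non-linear correction is at most of the order of the kernel drift. Identity \eqref{eq:ls} shows that the kernel noise has sample variance of order $1/h$, except at inputs where both it and the correction vanish. The drift condition \eqref{eq:drift} remains a hypothesis, as it is in \cite{kvo}.

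\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{lemma}\label{lem:switch}
Let $\lambda>0$ and $\varepsilon<\infty$. Suppose that $A_s\succeq\lambda I$, $\|A_s-A_0\|\le\varepsilon$ and $\|k_s-k_0\|\le\varepsilon$ for all $s\ge0$. Then $f_\infty(x)$ exists, and for every $t\in[0,\infty]$,
\begin{equation}\label{eq:exact}
f_t(x)-f^{\lin}_t(x)=\int_0^t\big[(k_s-k_0)-QP_s(A_s-A_0)\big]r_s\,ds .
\end{equation}
The absolute value of this difference is at most $\varepsilon\,(1+\|Q\|)\,\|r_0\|/\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $\frac{d}{ds}\|r_s\|^2\le-2\lambda\|r_s\|^2$, so $\|r_s\|\le e^{-\lambda s}\|r_0\|$. In particular $\dot f_s(x)=k_sr_s$ is integrable, and $f_\infty(x)$ exists.

Now differentiate $F(s)=f_s(x)+QP_sr_s$, using $\dot P_s=(P_s-I)A_0$ and $QA_0=k_0$:
\begin{equation*}
\dot F(s)=\big[k_s+Q(P_s-I)A_0-QP_sA_s\big]r_s=\big[(k_s-k_0)-QP_s(A_s-A_0)\big]r_s .
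\end{equation*}
Since $F(0)=f_t^{\lin}(x)$ and $F(s)\to f_t(x)$ as $s\to t$, this gives \eqref{eq:exact}. The bound follows from $0\preceq P_s\preceq I$ and $\int_0^\infty\|r_s\|\,ds\le\|r_0\|/\lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:path}]
Let $2\lambda>0$ be the smallest eigenvalue of $\Theta^*(\X,\X)$. In probability, $A_0\to\Theta^*(\X,\X)$ and $\varepsilon_h\to0$. So with probability tending to one, Lemma \ref{lem:switch} applies with $\varepsilon=\varepsilon_h$. Its bound is $\Op(1/h)$, because $r_0$ and $\|Q\|\le\|k_0\|/\lambda$ are $\Op(1)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:var}]
Let $p,q\in\mathbb R^M$ collect the values of $f_\infty(x)$ and $f^{\lin}_\infty(x)$ over the ensemble. Then $q=\Op(1)$ by \eqref{eq:lin}, and $p-q=\Op(1/h)$ by \eqref{eq:path}. If $\Pi$ is the orthogonal projection that subtracts the mean, then
\begin{equation}\label{eq:diff}
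\Vh[f_\infty(x)]-\Vh[f_\infty^{\lin}(x)]=\frac{(p-q)^T\Pi\,(p+q)}{M-1}=\Op(1/h).
\end{equation}
For $L=2$ we have $\bar A=\Theta^*(\X,\X)$, by \eqref{eq:sums} below, so Proposition \ref{prop:clt} applies. We follow the two cases of its part (b).

Suppose that $Z$ has no atoms. Then $M$ independent copies of $Z$ are almost surely distinct, so $\Vh[Z]>0$ almost surely. By part (a) and the continuous mapping theorem, $h\Vh[S]\to\Vh[Z]$ in distribution. Hence $1/h=\Op(\Vh[S])$, and \eqref{eq:var} follows from \eqref{eq:diff}.

Otherwise $D\equiv0$, so $k_s=\bar QA_s$ for all $s$. On the event where the lemma applies, $Q=\bar Q$ and $S=0$. For $t=\infty$ the integrand of \eqref{eq:exact} is $(k_s-QA_s)r_s=0$. So with probability tending to one, both sides of \eqref{eq:var} are zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}\label{app:clt}

Let $b$ be the output bias. Let $\omega_j=(a_j,w_j,\beta_j)$ be the readout weight, input weights and bias of neuron $j$. Put
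\begin{equation*}
\psi(x',\omega)=\sigma_w\,a\,\phi\Big(\frac{\sigma_w}{\sqrt{h_0}}w^Tx'+\beta\Big),\qquad
\kappa_\omega(x',x'')=1+\langle\nabla_\omega\psi(x',\omega),\nabla_\omega\psi(x'',\omega)\rangle .
\end{equation*}
For every $\theta$,
\begin{equation}\label{eq:sums}
f(\cdot,\theta)=b+\frac1{\sqrt h}\sum_{j=1}^h\psi(\cdot,\omega_j),\qquad \Theta_\theta=\frac1h\sum_{j=1}^h\kappa_{\omega_j}.
\end{equation}
Thus $\bar A$ and $\bar Q$ do not depend on $h$, and $A_0\to\bar A$ by the law of large numbers. Define two vectors in $\mathbb R^N$,
\begin{equation*}
u(\omega)=\bar A^{-1}\big[\kappa_\omega(x,\X)-\bar Q\,\kappa_\omega(\X,\X)\big]^T,\qquad v(\omega)=\psi(\X,\omega).
\end{equation*}
For standard Gaussian $\omega$ they have finite moments of all orders, and $\E[u]=0$ by the definition of $\bar Q$. The vector $v$ is odd in $a$, while $u$ depends on $a$ only through $a^2$. Hence $\E[v]=0$ and $\E[uv^T]=0$. By \eqref{eq:sums}, $\Sigma=\E[uu^T]$ and $K=\one\one^T+\E[vv^T]$.

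\begin{proof}[Proof of (a)]
Write $u_j=u(\omega_j)$ and $v_j=v(\omega_j)$ at initialization. By \eqref{eq:ls} and \eqref{eq:sums},
\begin{equation*}
\sqrt h\,S=G_h^T\,(\bar AA_0^{-1})\,r_0,\qquad G_h=\frac1{\sqrt h}\sum_ju_j,\qquad r_0=\Y-b\one-\frac1{\sqrt h}\sum_jv_j .
\end{equation*}
The pairs $(u_j,v_j)$ are i.i.d.\ and independent of $b$. By the central limit theorem, $(G_h,r_0)$ converges to a jointly Gaussian pair $(G,R)$ with the stated marginals. Its cross-covariance is $-\E[uv^T]=0$, so $G$ and $R$ are independent. Since $\bar AA_0^{-1}\to I$ in probability, Slutsky's theorem gives $\sqrt h\,S\to G^TR$.
\end{proof}

\begin{proof}[Proof of (b)]
We use twice that a continuous function which vanishes almost surely under the standard Gaussian law vanishes everywhere.

If $\Sigma=0$, then $u\equiv0$, so $D(\theta)^T=\frac1h\bar A\sum_ju(\omega_j)=0$ for every $\theta$.

If $\Sigma\ne0$, then $G\neq0$ almost surely. Given $G$, the variable $Z$ is Gaussian with variance $G^TKG$, so it suffices to show that $K\succ0$. Suppose that $c^TKc=\E[(c^Tf_0(\X))^2]=0$. Then $c^Tf(\X,\theta)=0$ for every $\theta$. Therefore $c^T\bar Ac=\E\|\nabla_\theta\,c^Tf(\X,\theta_0)\|^2=0$, and so $c=0$.
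\end{proof}

This completes the proof of the main theorem, which does not use part (c).

\begin{proof}[Proof of (c)]
By independence, $\V[Z]=\E[R^T\Sigma R]=\Y^T\Sigma\Y+\operatorname{tr}(\Sigma K)$. The first term equals $\V[G_h^T\Y]=h\V^c$ at every width.

For the second term, $h\V^i=\V[G_h^Tf_0(\X)]$. Changing the sign of $b$ or of a single $a_j$ preserves both $G_h$ and the law of $\theta_0$. So the variables $b\,G_h^T\one$, $G_h^Tv_1,\dots,G_h^Tv_h$ are centered and pairwise uncorrelated, and
\begin{equation*}
h\V^i=\one^T\Sigma\one+\E\big[(G_h^Tv_1)^2\big]
=\one^T\Sigma\one+\frac{h-1}{h}\,\E[v^T\Sigma v]+\frac1h\,\E\big[(u^Tv)^2\big].
\end{equation*}
The last equality holds because each $u_j$ with $j\ge2$ is centered and independent of the other neurons. The right-hand side tends to $\operatorname{tr}(\Sigma K)$.
\end{proof}

\subsection{Further remarks}\label{app:remarks}

\paragraph{Vector outputs.}
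Treat an input together with an output index as one data point. Appendix \ref{app:main} is unchanged. In Appendix \ref{app:clt}, $a$ and $b$ become vectors and the sign changes act on whole vectors. The constant $1$ in $\kappa$ and in the entries of $\one\one^T$ becomes the indicator that two output indices agree. Both propositions then hold for each output coordinate.

\paragraph{The decorrelated model.}
The authors of \cite{kvo} also consider a model whose initial function comes from an independent initialization $\theta_0'$. Its non-linear version is $f(\cdot,\theta)-f(\cdot,\theta_0)+f(\cdot,\theta_0')$. Equations \eqref{eq:flow}--\eqref{eq:ls} still hold. The proofs apply with $b$ and $v_j$ taken from $\theta_0'$, and with the sign changes made in $\theta_0'$.

\paragraph{The variance expansion.}
Proposition 2.2 of \cite{kvo} is an approximate expansion of the variance, which is argued there informally. The main theorem does not depend on it, and we do not reprove it.

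\end{document}
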